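# On the Exact Learning of Threshold Functions: From Locked Searches to Tight Bounds with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold functions, or weighted majority votes, are among the oldest classes studied in exact learning. On $n$ Boolean inputs, Maass and Turán (1994) learn them properly with $O(n^2\log n)$ equivalence queries, while the classical lower bound is $\Omega(n^2)$. Membership queries are the usual way to reduce the cost of proper hypotheses, so one could expect them to remove the logarithmic factor. We prove that they do not: every learner using membership and proper equivalence queries needs $\Omega(n^2\log n)$ queries, even if it is randomized and the target has positive weights. The same method shows that the worst-case complexity over sets of $N$ points in $\mathbb R^d$ is $\Theta(d^2\log N/\log d)$ for $d^{12}\le N\le d^d$.

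## 1 Introduction

In exact learning (Angluin, 1988), a learner identifies an unknown function with two kinds of questions. A membership query asks for the label of a point. An equivalence query proposes a hypothesis and receives a counterexample. The learner is *proper* when its hypotheses belong to the class being learned.

For threshold functions on $\{0,1\}^n$, the improper case is understood. The halving algorithm uses $O(n^2)$ equivalence queries (Littlestone, 1988), and this is optimal even with membership queries (Maass and Turán, 1994; Auer and Long, 1999). However, its hypotheses are majorities of threshold functions. The best known proper learner, due to Maass and Turán (1994), uses $O(n^2\log n)$ queries. General characterizations of proper learning (Hegedűs, 1995; Hellerstein et al., 1996; Chase and Freitag, 2020; Hanneke et al., 2021) do not close this gap, and we know of no published superquadratic lower bound.

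Membership queries are a serious obstacle to such a bound. A teacher who only supplies counterexamples decides which points the learner sees. With membership queries, the learner can inspect any of the $2^n$ points. It can therefore compare weights, test many coordinates at once, and run binary searches.

In this paper, we determine the complexity of proper learning with both kinds of queries. We show that it is *(i)* $\Theta(n^2\log n)$ on the Boolean cube, *(ii)* $\Theta(d^2\log(db))$ on the grid $\{0,\dots,b-1\}^d$, and *(iii)* $\Theta(d^2\log N/\log d)$ on the hardest set of $N$ points in $\mathbb R^d$, for $d^{12}\le N\le d^d$. The lower bounds hide a long sequence of unstructured searches inside one threshold function. A proper learner cannot skip a search, and a membership query tests at most one candidate.

**Organization of the paper.** Section 2 presents the model, and Section 3 reviews the known bounds. Section 4 states our results and reduces them to a general lower bound, which Section 5 proves. The construction on the cube is given in Appendices A and B.

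## 2 Basics on Exact Learning

### 2.1 Membership and Equivalence Queries

Let $X\subset\mathbb R^d$ be finite. We denote by $\mathrm{TH}(X)$ the set of functions $x\mapsto \mathrm I[F(x)>0]$ on $X$, where $F$ is affine and $\mathrm I[\cdot]$ is the indicator. We write $[m]=\{1,\dots,m\}$.

A target $f\in\mathrm{TH}(X)$ is fixed in advance. A membership query $x\in X$ returns $f(x)$. An equivalence query $h\in\mathrm{TH}(X)$ with $h\ne f$ returns a point where $h$ and $f$ differ. This point is chosen by a *teacher*, who knows the target and the past queries. The learner *identifies* $f$ when it submits $f$ as an equivalence query.

We denote by $\mathrm{QC}(X)$ the smallest total number of queries with which a deterministic learner identifies every target against every teacher.

### 2.2 A General Upper Bound

We recall the certificate-based bound of Hegedűs (1995), specialized to threshold functions.

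**Theorem 1** (Certificate bound). *For any $d\ge2$ and any $X\subset\mathbb R^d$ with $|X|\le N$, where $N\ge 2$, we have $\mathrm{QC}(X)=O(d^2\log N/\log d)$.*

*Proof.* Let $V$ be the set of targets consistent with the answers so far. Initially $|V|\le2N^d$ (Cover, 1965). If the minority label of some point has a share of at least $d^{-1/2}$ in $V$, query that point. This decreases $\ln|V|$ by at least $d^{-1/2}$.

Otherwise, consider the majority labeling. If it is a threshold function, submit it. If it is not, then by Kirchberger's theorem its restriction to some $d+2$ or fewer points is not one either, and we query these points. In both cases we finish or observe a minority label, which decreases $\ln|V|$ by at least $\frac12\ln d$. Thus $\ln|V|$ decreases by $\Omega(\log d/d)$ per query. ∎

## 3 Exact Learning for Threshold Functions

**Cutting-plane and mistake-tree bounds.** On a grid, threshold functions have integer weights of bounded size (Muroga, 1971), so a cutting-plane method applies.

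**Theorem 2** (Maass and Turán, 1994). *Let $d,b\ge2$. Threshold functions on $\{0,\dots,b-1\}^d$ can be learned deterministically with $O(d^2\log(db))$ proper equivalence queries. Any deterministic learner using only equivalence queries, with arbitrary hypotheses, needs $\Omega(d^2\log b)$ of them.*

The lower bound extends to membership queries through the following result.

**Theorem 3** (Auer and Long, 1999). *For deterministic learners with arbitrary hypotheses, the optimal number of counterexamples plus membership queries is at least $\log_2(4/3)$ times the optimal number of counterexamples without membership queries.*

**Helly-type bounds.** Suppose that no hypothesis realizes a given labeled set, although every proper subset is realizable. Then a proper learner has to search for the wrong label. This obstruction is measured by the strong consistency dimension (Balcázar et al., 2002), also called the dual Helly number (Bousquet et al., 2020). For threshold functions it is at most $d+2$, so one such set only gives a linear lower bound.

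**Limits of these bounds.** On the cube, the results above give
$$\Omega(n^2)\le \mathrm{QC}(\{0,1\}^n)\le O(n^2\log n).$$
No argument that also covers improper learners can raise the left-hand side. Neither can an argument based on random counterexamples or, more generally, on symmetric teachers, against which $O(n^2)$ proper queries suffice in expectation (Braverman et al., 2026). We will instead chain $\Theta(n\log n)$ Helly-type obstructions, each of size $\Theta(n)$.

## 4 Locked Chains of Searches

We now present our results. The searches are indexed by *levels* $t=(j,k)\in[E]\times[K]$, ordered lexicographically. We call $j$ the *epoch* and $k$ the *step*, and we set $T=EK$.

A random *secret* consists of the following data.

- Passwords $\sigma_j$, one per epoch, and $\tau_t$, one per level. They are independent and uniform in a set of size $H$.
- Locations $v_t$, independent of the passwords. Given the earlier locations, $v_t$ is uniform on a set of at least $m/2$ candidates.

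The data disclosed at level $t=(j,k)$ are
$$D_t=\big((\sigma_i)_{i\le j},\ (\tau_{t'})_{t'\le t},\ (v_{t'})_{t'<t}\big).$$
The passwords keep membership queries away from later levels. Angluin and Kharitonov (1995) use signatures for a similar purpose, but we need no computational assumption.

**Definition 1** (Locked chain). Let $X\subset\mathbb R^d$ be a fixed finite set. Each point $x\in X$ carries a level $t=(j,k)$, two passwords $\sigma,\tau$ and a location $v$. Each secret defines affine functions $F_0,\dots,F_E$ that are integer-valued on $X$. They form a *locked chain* if the following conditions hold.

- **(C1)** $F_0(x)\ge0$, with equality exactly when $\sigma=\sigma_j$. For $1\le i<j$, the value $F_i(x)$ is determined by $x$ and the passwords and locations of epoch $i$.
- **(C2)** $F_j(x)\neq0$, and $F_j(x)>0$ whenever $\tau\ne\tau_t$. The sign of $F_j(x)$ is determined by $x$, by $D_t$, and by whether $v=v_t$.
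- **(C3)** For every level $t=(j,k)$, the data $D_t$ determine two sets $X_t^+,X_t^-$ of points of level $t$ whose convex hulls intersect. On both sets, $F_0=\dots=F_{j-1}=0$. Moreover, $F_j<0$ on $X_t^-$, and $F_j>0$ at every point of $X_t^+$ whose location is not $v_t$.

The associated target is
$$f=\mathrm I\Big[\sum_{i=0}^E\Lambda^{-i}F_i>0\Big].$$
We take $\Lambda$ so large that the sum always has the sign of its first nonzero term. By (C2), the label of a point of epoch $j$ depends only on $F_0,\dots,F_j$.

**Theorem 4** (General lower bound for locked chains). *Consider a locked chain with $m\ge32$. For any randomized learner, there are a secret and a teacher such that the learner identifies the target within $Tm/64$ queries with probability at most*
$$2^{-T/2}+\frac{Tm}{64H}.$$

*Proof.* See Section 5. ∎

We apply Theorem 4 in two settings. In Section 4.1 we may choose the domain. In Section 4.2 the domain is the whole cube.

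### 4.1 Arbitrary Point Sets

**Theorem 5** (Tight bound for finite point sets). *For all sufficiently large $d$ and all $d^{12}\le N\le d^d$,*
$$\max_{X\subset\mathbb R^d,\ |X|\le N}\mathrm{QC}(X)=\Theta\Big(\frac{d^2\log N}{\log d}\Big).$$
*The lower bound also holds for randomized learners with success probability $1/2$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, set
$$m=\lfloor d/7\rfloor,\quad K=\lfloor m/2\rfloor,\quad E=\Big\lfloor\frac{\log N}{12\log d}\Big\rfloor,\quad H=m^4,\quad \beta_k=(8m)^{K-k}.$$
Then $1\le E\le m$. Passwords lie in $[H]$. In each epoch, the locations are drawn from $[m]$ without replacement.

For $v\in[m]$, let $u_v$ be the $v$-th unit vector of $\mathbb R^m$, and let
$$W_i(v)=-2m\sum_{l=1}^K\beta_l\,\mathrm I[v=v_{i,l}].$$
We add a location $0$ by averaging. Thus $u_0=\frac1m\sum_{v\in[m]}u_v$ and $W_i(0)=-2\sum_l\beta_l$, so that $W_i(v)$ is linear in $u_v$. Fix an integer $A>8m\beta_1$.

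*The domain.* A point is a tuple $(j,k,\sigma,\tau,v,Y_1,\dots,Y_E)$ with $v\in\{0,\dots,m\}$, subject to the following rules.

- For $i>j$, we have $Y_i=0$.
- For $i<j$, we have $Y_i=Az^2+w$, where $z\in\{0,\dots,H-1\}$ and $w$ is one of the $K+2$ possible values of $W_i$.
- If $v\ge1$, then $Y_j=-\beta_k$ or $Y_j=-\beta_k-2m\beta_l$ for some $l<k$.
- If $v=0$, then $Y_j=-\beta_k-2\sum_{l<k}\beta_l$.

There are at most $EK^2H^2(m+1)\,(H(K+2))^{E-1}\le m^{12E}\le N$ tuples. We represent each one by
$$\big(\mathbf e_j\otimes(1,\sigma,\sigma^2),\ \mathbf e_k\otimes(1,\tau,\tau^2),\ u_v,\ Y_1,\dots,Y_E\big),$$
where $\mathbf e_j\in\mathbb R^E$ and $\mathbf e_k\in\mathbb R^K$ are unit vectors. The dimension is $4E+3K+m\le d$. The following functions are linear in this representation:
$$F_0=(\sigma-\sigma_j)^2,\qquad F_i=A(\tau-\tau_{i,k})^2+W_i(v)-Y_i.$$

*The three conditions.* Condition (C1) is immediate. For (C2), a wrong $\tau$ gives $F_j>0$ by the choice of $A$. Suppose that $\tau=\tau_t$.

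- If $v=0$, then $F_j=\beta_k-2\sum_{l\ge k}\beta_l<0$.
- If $v\ge1$ is not among $v_{j,1},\dots,v_{j,k}$, then $F_j\ge\beta_k-\beta_k/4>0$.
- Otherwise, $F_j$ is an odd multiple of $\beta_k$, determined by $x$, by $D_t$, and by whether $v=v_t$.

For (C3), define a point $x_t(v)$ of level $t$ with the correct passwords. For $i<j$, choose $Y_i$ so that $F_i=0$. For $v\ge1$, take $Y_j=-\beta_k-2m\beta_l$ if $v=v_{j,l}$ with $l<k$, and $Y_j=-\beta_k$ otherwise. Then $x_t(0)$ is the average of $x_t(1),\dots,x_t(m)$. The sets $X_t^-=\{x_t(0)\}$ and $X_t^+=\{x_t(v):v\in[m]\}$ have the required signs.

Theorem 4 now applies with $Tm=\Omega(d^2\log N/\log d)$, and its probability bound tends to $0$ as $d$ grows. ∎

### 4.2 The Boolean Cube

Our main result shows that the learner of Theorem 2, which asks no membership query, is optimal among all proper learners that may ask them.

**Theorem 6** (Tight bound for Boolean threshold functions). *There is $c>0$ such that the following holds for all sufficiently large $n$. For any randomized learner, there are a threshold function on $\{0,1\}^n$ with positive weights and a teacher such that the learner identifies the target within $cn^2\log n$ queries with probability at most $2^{-cn^{1/12}}$. Consequently,*
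$$\mathrm{QC}(\{0,1\}^n)=\Theta(n^2\log n).$$

*Proof.* See Appendix A. ∎

Three difficulties separate Theorem 6 from Theorem 5.

First, the weights of Section 4.1 shrink by a factor $8m$ per level. Weights on the cube never need more than $O(n\log n)$ bits, which leaves room for only $O(n)$ such levels. We let them shrink by a factor $4$. Later locations are then too heavy to be negligible, so we make their contribution one-sided, in the direction that cannot change a label.

Second, the offsets $Y_i$ must range over $\Theta(n\log n)$ binary positions while using only $O(n)$ input bits. We arrange that each offset has few nonzero digits, and we encode these digits with lines in a finite plane.

Third, the average $u_0$ is not a Boolean point, and a careless replacement would let the learner test many locations at once. We use the vertices of a bipartite torus, each encoded by its four edges. The two sides have the same average, and affine equations force a query to address exactly one vertex.

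**Corollary 1** (Tight bound for grids). *For all $d,b\ge2$, we have $\mathrm{QC}(\{0,\dots,b-1\}^d)=\Theta(d^2\log(db))$.*

*Proof.* Theorems 2 and 3 give the upper bound and the lower bound $\Omega(d^2\log b)$. Let $n=\lfloor d/2\rfloor$. The equations $x_{n+i}=(b-1)x_i$ for $i\in[n]$, together with $x_d=0$ if $d$ is odd, cut an affine copy of $\{0,1\}^n$ out of the grid. By Lemma 1 of Appendix A, the lower bound $\Omega(d^2\log d)$ transfers to the grid. ∎

## 5 The Teacher's Algorithm

Algorithm 1 answers queries from the disclosed data and from equality tests on the current location. A *test* of $v$ succeeds if $v=v_t$. A successful test finishes level $t$ and starts the next one. The algorithm stops when the last level is finished.

> **Algorithm 1** Simulated teacher
>
> **State:** the current level $t=(j,k)$, initially $(1,1)$.
>
> **On a membership query** $x$ of level $t'=(j',k')$:
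> 1. If $t'<t$, return $f(x)$.
> 2. If $t'=t$, test the location of $x$ and return $f(x)$.
> 3. If $j'>j$, return $1$.
> 4. If $j'=j$ and $k'>k$, return $1$ when the first nonzero entry of $(F_0(x),\dots,F_{j-1}(x),1)$ is positive, and $0$ otherwise.
>
> **On an equivalence query** $h$:
>
> 5. If $h=1$ somewhere on $X_t^-$, return the first such point in a fixed order on $X$.
> 6. Otherwise, take the first $x\in X_t^+$ with $h(x)=0$ and test its location.
> 7. If the test fails, return $x$. If it succeeds, go back to line 5 with the new level.

*Proof of Theorem 4.* Fix the learner's coins, allow it at most $Tm/64$ queries, and draw the secret at random.

*Correctness of the answers.* The point in line 6 exists, because no threshold function separates two sets whose convex hulls intersect. By (C3), lines 5 and 7 return valid counterexamples. Hence the learner cannot identify $f$ unless all levels are finished.

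By (C1) and (C2), every answer is determined by the query, the disclosed data and the outcomes of the tests. The answer in line 3 is correct unless $x$ carries $\sigma_{j'}$. The answer in line 4 is correct unless $x$ carries $\tau_{t'}$. In each case the password has not been disclosed, so it is uniform given the past. Therefore some answer is wrong with probability at most $Tm/(64H)$.

The real teacher follows Algorithm 1, except that it returns the true label in lines 3 and 4. After the algorithm stops, it gives any valid answers. Up to that time, the real and simulated runs coincide unless a simulated answer is wrong.

*Number of tests.* Consider the simulated run. Call a level *short* if it is finished within $m/16$ tests. Condition on the history up to the start of level $t$, including $D_t$. The locations that will be tested until the first success then form a fixed list, while $v_t$ is uniform on at least $m/2$ candidates. So level $t$ is short with conditional probability at most $1/8$. By a union bound over sets of levels, at least $T/2$ levels are short with probability at most $2^T8^{-T/2}=2^{-T/2}$.

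A finished level that is not short contains more than $m/16-1\ge m/32$ failed tests. Each query causes at most one failed test. Thus, finishing all levels within $Tm/64$ queries requires at least $T/2$ short levels.

We add the two probabilities, average over the learner's coins, and fix a secret for which the bound holds. ∎

## 6 Conclusion

We have shown that properly learning a Boolean threshold function takes $\Theta(n^2\log n)$ membership and equivalence queries. Proper hypotheses therefore cost a factor $\Theta(\log n)$, and neither membership queries nor randomization removes it. On general point sets, the certificate bound is tight for $d^{12}\le N\le d^d$.

Our constants are not optimized, and we do not treat point sets outside this range. A natural next question is the complexity of polynomial threshold functions in the same model, where a query has far fewer bits than the target has weights.

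## References

- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 1995.
- P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- J. Balcázar, J. Castro, D. Guijarro, and H. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 2002.
- O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
- H. Chase and J. Freitag. Bounds in query learning. *COLT*, 2020.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.
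- S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- K. Hansen and V. Podolskii. Exact threshold circuits. *CCC*, 2010.
- J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 1994.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Batch codes and their applications. *STOC*, 2004.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
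- S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

## Appendix A. Proof of Theorem 6

We build a locked chain on a subset of the cube defined by affine equations, and then extend it to the whole cube.

### A.1 Restricting the Domain

The first lemma uses the standard fact that several equations can be merged into one (see, e.g., Hansen and Podolskii, 2010).

**Lemma 1** (Masking). *Let $Z\subset\mathbb R^n$ be finite, and let $X\subseteq Z$ be the set of solutions in $Z$ of a system of affine equations. Any learner for $\mathrm{TH}(Z)$ yields a learner for $\mathrm{TH}(X)$ with no more queries and at least the same success probability. If $Z=\{0,1\}^n$ and every coordinate occurs in the system, a learner for targets with positive weights suffices.*

*Proof.* A generic linear combination of the equations is an affine function $M$ that vanishes on $X$ and nowhere else on $Z$. Extend each target $\mathrm I[F>0]$ to $\mathrm I[F+\Lambda'M>0]$. For large $\Lambda'$, the labels outside $X$ are given by the sign of $M$ and do not depend on the target. So we can answer membership queries outside $X$ ourselves, and restrict each hypothesis to $X$.

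If every coordinate occurs in the system, a generic $M$ has no zero coefficient. For large $\Lambda'$, the weights of every extended target then have the signs of the coefficients of $M$. Complementing a fixed set of inputs makes them all positive. ∎

### A.2 The Domain

Let $q\ge8$ be a power of two, and set
$$s=2q^6,\quad m=s^2/2=2q^{12},\quad K=\tfrac14q^3\log_2q,\quad E=q^9,\quad H=2^q,$$
$$\gamma_k=4m\cdot4^{K-k},\qquad U=q^{16}4^K,\qquad A=8U.$$
The numbers $\gamma_k$, $U$ and $A$ are powers of two. Since $K\le q^4/8$, we have
$$K\le s/4\qquad\text{and}\qquad3K\gamma_1<U.\tag{1}$$
Call an integer *simple* if it has the form $c2^p$ with $c\in\mathbb Z$, $|c|\le q^{13}$ and $1\le2^p\le A$.

Consider the grid graph on the torus $\mathbb Z_s^2$. Let $\chi(a,b)=(-1)^{a+b}$. There are $m$ *even* vertices, where $\chi=1$, and $m$ *odd* vertices. Partition the edges into four perfect matchings $\mathcal E_1,\dots,\mathcal E_4$, according to the direction in which an edge leaves its even endpoint. Let $e_\rho(v)$ be the edge of $\mathcal E_\rho$ at $v$.

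**Lemma 2** (Boolean encoding). *For some $n_0=O(q^{12})$, there is a set $X\subseteq\{0,1\}^{n_0}$, defined by affine equations in which every coordinate occurs, with the following properties.*

*(a) Each $x\in X$ determines a level $(j,k)$, strings $\sigma,\tau\in\{0,1\}^q$, a vertex $v$, and integers $Y_{\rho,i}$ for $\rho\in[4]$ and $i\in[E]$. Each $Y_{\rho,j}$ is a multiple of $\gamma_k$ with $|Y_{\rho,j}|<U$.*

*(b) The following functions are affine on $X$, for all indices $i,l,b,\rho$ and all edges $e\in\mathcal E_\rho$:*
$$\mathrm I[j=i],\quad \mathrm I[j=i]\,\sigma(b),\quad \mathrm I[k=l],\quad \mathrm I[k=l]\,\tau(b),$$
$$\mathrm I[e_\rho(v)=e],\quad k\,\mathrm I[e_\rho(v)=e],\quad \mathrm I[i\le j]\,Y_{\rho,i}.$$

*(c) Fix $j,k,\sigma,\tau$ and functions $y_1,\dots,y_E$ on the edges whose values are sums of three simple integers. Suppose that the values of $y_j$ are multiples of $\gamma_k$ of absolute value less than $U$. Then there are points $x(v)\in X$, one per vertex, carrying $j,k,\sigma,\tau,v$ and $Y_{\rho,i}=y_i(e_\rho(v))$, such that $\sum_v\chi(v)x(v)=0$.*

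The proof is in Appendix B.

### A.3 The Target

For a function $w$ on the edges, let $\partial w(v)=\sum_\rho w(e_\rho(v))$. We identify a directed simple path $P$ from $u$ to $u'$ with the function that gives each of its edges the value of $\chi$ at the head of the edge, and is zero elsewhere. The two values at an interior vertex cancel, so
$$\partial P=\chi(u')\mathbf 1_{u'}-\chi(u)\mathbf 1_u.$$
Let $o=(0,0)$, and let $g$ be the sum of one fixed simple path from $o$ to each other vertex. Then
$$|g|\le2m\qquad\text{and}\qquad\partial g=\chi-2m\mathbf 1_o.$$

We describe one epoch and omit its index. Put $v_0=o$. For $l=1,\dots,K$, draw $v_l$ uniformly among the even vertices that share no row and no column with $v_0,\dots,v_{l-1}$. By (1), this excludes at most $Ks\le m/2$ even vertices.

Let $P_l$ go from $v_{l-1}$ along its row to the column of $v_l$, and then along this column to $v_l$. No row or column is used twice, so the paths $P_1,\dots,P_K$ are edge-disjoint.

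For $k,l\in[K]$, define
$$R_l(k)=\gamma_l\,\big(2(l-k)-1\big),\qquad R_{K+1}(k)=0,\qquad S_l(k)=R_l(k)-R_{l+1}(k).$$
These numbers satisfy
$$R_k(k)=-\gamma_k,\qquad S_k(k)\le-\gamma_k,\qquad 0\le S_l(k)\le\gamma_k/4\quad\text{for }l>k.\tag{2}$$
Indeed, $R_{l+1}(k)\ge0$ for $l\ge k$, which gives the second claim. For $r=l-k\ge1$, we have $S_l(k)\ge\gamma_l(6r-5)/4>0$ and $S_l(k)\le R_l(k)=\gamma_k4^{-r}(2r-1)\le\gamma_k/4$.

The weight of an edge $e$ at step $k$ is
$$W(e,k)=g(e)+\sum_{l=1}^KR_l(k)P_l(e).$$
It is affine in $k$. Since the paths are edge-disjoint, it is a sum of two simple integers, and $|W(e,k)|\le2m+2K\gamma_1<U$. Summation by parts gives
$$\partial W(\cdot,k)=\chi-\big(2m+R_1(k)\big)\mathbf 1_o+\sum_{l=1}^KS_l(k)\mathbf 1_{v_l}.\tag{3}$$

Draw the epochs independently, and let $W_i$ be the weight function of epoch $i$. Passwords lie in $\{0,1\}^q$, and $\mathrm{Ham}$ denotes the Hamming distance. On $X$, define
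$$F_0=\mathrm{Ham}(\sigma,\sigma_j),$$
$$F_i=A\,\mathrm{Ham}(\tau,\tau_{i,k})+\sum_{\rho=1}^4\Big(W_i(e_\rho(v),k)-\mathrm I[i\le j]\,Y_{\rho,i}\Big).$$
These functions are integer-valued, and they are affine by Lemma 2(b).

### A.4 Verification of the Three Conditions

Condition (C1) holds by definition. Below, $t=(j,k)$, and $v_l$ and $P_l$ refer to epoch $j$.

**Condition (C2).** By (3) and Lemma 2(a), the value $F_j(x)$ equals $\chi(v)$ plus an even integer, so it is nonzero. If $\tau\ne\tau_t$, then $F_j(x)>A-8U=0$.

Let $F'$ be the value obtained from $F_j(x)$ by deleting the terms with $l>k$ in (3). It is determined by $x$, by $D_t$, and by whether $v=v_k$. It differs from $F_j(x)$ only if $v=v_l$ for some $l>k$. In that case $v$ is even and is none of $o,v_1,\dots,v_k$. Since $A$ and the $Y_{\rho,j}$ are multiples of $\gamma_k$, we get
$$F'\equiv1\pmod{\gamma_k}.$$
Thus $F'\ge1$ or $F'\le1-\gamma_k$. By (2), we have $0\le F_j(x)-F'\le\gamma_k/4$. Hence $F_j(x)$ and $F'$ have the same sign.

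**Condition (C3).** We apply Lemma 2(c) with the passwords $\sigma_j,\tau_t$ and the following offsets:
$$y_i(e)=W_i(e,k)+\mathrm I[e\in\mathcal E_1]\,A\,\mathrm{Ham}(\tau_t,\tau_{i,k})\qquad\text{for }i<j,$$
$$y_j(e)=\sum_{l<k}\big(R_l(k)-R_k(k)\big)P_l(e),$$
and $y_i=0$ for $i>j$. These functions are determined by $D_t$. By edge-disjointness, each value is a sum of at most three simple integers. The values of $y_j$ are multiples of $\gamma_k$, and their absolute value is at most $3K\gamma_1<U$. So the lemma provides points $x(v)$, which we choose by a fixed rule.

Let $X_t^+$ consist of the points $x(v)$ with $v$ even, and $X_t^-$ of those with $v$ odd. The two sets have the same average, so their convex hulls intersect. On both sets, $F_0=\dots=F_{j-1}=0$. Moreover,
$$\partial y_j=\sum_{l<k}S_l(k)\mathbf 1_{v_l}-\big(R_1(k)-R_k(k)\big)\mathbf 1_o.$$
Subtracting this from (3) gives
$$F_j(x(v))=\chi(v)+(\gamma_k-2m)\,\mathrm I[v=o]+\sum_{l\ge k}S_l(k)\,\mathrm I[v=v_l].$$
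This equals $-1$ at every odd vertex. By (2) and $\gamma_k\ge4m$, it is positive at every even vertex other than $v_k$. This proves (C3).

### A.5 End of the Proof

Given a large $n$, take the largest power of two $q$ for which $n_0\le n$. Then $q=\Omega(n^{1/12})$. Add $n-n_0$ coordinates, each fixed to zero by an equation.

We have a locked chain with $T=\frac14q^{12}\log_2q$ levels. By Theorem 4, a learner using at most
$$\frac{Tm}{64}=\frac{q^{24}\log_2q}{128}=\Omega(n^2\log n)$$
queries succeeds with probability at most $2^{-T/2}+Tm\,2^{-q}$, which is at most $2^{-q/2}$ for large $q$. Lemma 1 transfers this bound to targets with positive weights on $\{0,1\}^n$. The matching upper bound is Theorem 2. ∎

## Appendix B. Boolean Encodings

We prove Lemma 2 by introducing bits and affine equations. A quantity is *readable* if it agrees with an affine function of the bits on all Boolean solutions.

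### B.1 Selectors and Products

A *selector* for a finite set has one bit per element, with the equation that these bits sum to $1$. Every function of the selected element is readable.

Let $u$ and $w$ be readable quantities with values in $\{0,1\}$. To form their *product*, add four bits and the equations
$$z_{00}+z_{01}+z_{10}+z_{11}=1,\qquad z_{10}+z_{11}=u,\qquad z_{01}+z_{11}=w.$$
The new bits have a unique solution, and it satisfies $z_{11}=uw$. Hence an affine function of $L$ bits can be multiplied by a readable indicator at a cost of $4L$ bits.

### B.2 Multipliers

The next lemma lets a query multiply a weight of its choice by a large integer, at a constant cost per weight. It uses the lines through a point as disjoint recovery sets, as in batch codes (Ishai et al., 2004). Håstad (1994) first showed, by a different construction, that a threshold gate can make use of weights with $\Omega(n\log n)$ bits.

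**Lemma 3** (Multiplier). *Let $r$ be a power of two. There is a system on $O(M+r^3)$ bits whose solutions correspond to the pairs $(p,c)\in[M]\times\{0,\dots,r\}$, and in which $\mathrm I[p=p_0]$ and $c\,\mathrm I[p=p_0]$ are readable for every $p_0$.*

*Proof.* Write $p=(a,z)$ with $a\in[\lceil M/r^2\rceil]$ and $z\in\mathbb F_r^2$. Use one selector for $a$ and one for the pair $(z,c)$.

Order the $r$ slopes of the non-vertical lines of $\mathbb F_r^2$. Let $J$ be the set of lines through $z$ having the first $c$ slopes. For each non-vertical line $\ell$ and each point $y$, the following indicators are readable:
$$\lambda_\ell=\mathrm I[\ell\in J],\qquad \mu_y=\mathrm I[y\ne z\text{ and }y\text{ lies on a line of }J],\qquad \nu_y=\mathrm I[y=z].$$
A point other than $z$ lies on at most one line of $J$. Therefore
$$\sum_{\ell\ni y}\lambda_\ell-\mu_y=c\,\nu_y.$$
Form the product of each of these $3r^2$ indicators with each bit of the selector for $a$. This costs $O(M+r^2)$ bits and makes both required quantities readable. Finally, exclude the surplus values of $p$ by setting their indicators to zero. ∎

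### B.3 Addressing a Single Vertex

**Lemma 4** (Rigidity). *Choose one edge from each $\mathcal E_\rho$. These are the four edges at a common vertex if and only if every unit square of the torus contains equally many chosen horizontal and vertical edges.*

*Proof.* The four edges at a vertex satisfy the condition. Conversely, suppose that it holds. Two chosen edges are horizontal and two are vertical. Let one horizontal edge join $(a,b)$ and $(a+1,b)$.

The squares above and below this edge each contain a chosen vertical edge. So one vertical edge goes up from $(a_1,b)$ and the other goes down from $(a_2,b)$, with $a_1,a_2\in\{a,a+1\}$. Each of them borders one further square. Neither of these two squares contains the first horizontal edge, so both contain the second.

If $a_1\ne a_2$, the two squares have no horizontal edge in common. Hence $a_1=a_2$. Their only common horizontal edge is then the other horizontal edge at $(a_1,b)$. ∎

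### B.4 Proof of Lemma 2

The bits form a control part and four blocks.

**Control part.** Use selectors for $j\in[E]$ and $k\in[K]$, the $2q$ bits of $\sigma$ and $\tau$, and all the products $\mathrm I[j=i]\,\sigma(b)$ and $\mathrm I[k=l]\,\tau(b)$. This takes $O((E+K)q)$ bits.

**Block $\rho$.** It has three components.

1. *Edge.* Use a multiplier with $M=m$ and $r=q^4$. It selects an edge of $\mathcal E_\rho$ and a coefficient $c$. Add the equation $c=k$. This takes $O(q^{12})$ bits.

2. *Offsets.* For each $i\in[E]$, use $84$ multipliers with $M=q^3$ and $r=q$. If they select the pairs $(p_u,c_u)$, set
$$Y_{\rho,i}=\sum_{u=1}^{42}c_u\,q^{p_u-1}-\sum_{u=43}^{84}c_u\,q^{p_u-1}.$$
This quantity is readable. Form its products with $\mathrm I[j=i]$ and with $\mathrm I[i\le j]$. Over all $i$, this takes $O(Eq^3)=O(q^{12})$ bits.

3. *Restriction on the current offset.* For each $b\ge0$ with $2^b<U$, add bits $z_b^+$ and $z_b^-$. Require their products with the readable indicator $\mathrm I[2^b<\gamma_k]$ to vanish. Add the equation
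$$\sum_{i=1}^E\mathrm I[j=i]\,Y_{\rho,i}=\sum_b2^b(z_b^+-z_b^-).$$
These constraints can be satisfied exactly when $Y_{\rho,j}$ is a multiple of $\gamma_k$ with $|Y_{\rho,j}|<U$. They take $O(K+\log q)$ bits.

**Links between the blocks.** Add the equation of Lemma 4 for each unit square. These equations are affine in the edge indicators and use no new bits.

The system has $O(q^{12})$ bits, each of which occurs in an equation. Properties (a) and (b) follow from the construction and from Lemmas 3 and 4.

It remains to prove (c). A simple integer can be written as $c'q^{p'}$ with $|c'|<q^{14}$, so its absolute value has at most $14$ nonzero digits in base $q$. Since $4^K=q^{q^3/2}$, this absolute value is at most $q^{13}A=8q^{29+q^3/2}<q^{q^3}$. Hence the second component can represent every sum of three simple integers.

Fix the control bits according to $j,k,\sigma,\tau$. The equations of block $\rho$ involve only that block and the control part. For each $e\in\mathcal E_\rho$, we can therefore fix one solution $B_\rho(e)$ of these equations with edge $e$ and offsets $y_i(e)$. Let $x(v)$ consist of the control bits and the four blocks $B_\rho(e_\rho(v))$. By Lemma 4, $x(v)\in X$.

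In the sum $\sum_v\chi(v)x(v)$, the control bits cancel because there are equally many even and odd vertices. Each $B_\rho(e)$ appears once with each sign, because $e$ has one even and one odd endpoint. Thus the sum is zero. ∎
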